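\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\tT}{\tilde{\mathcal{T}}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\newcommand{\tQ}{\tilde{Q}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hL}{\hat{L}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\Bias}{\mathit{BiasBound}}
\newcommand{\Var}{\mathit{VarianceBound}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Error Analysis of State Aggregation\\
for Dynamic Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State aggregation makes dynamic discrete choice models cheaper to estimate, at
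the price of a bias. \citet{geng2023} quantify this trade-off with a
finite-sample bound for their estimator SAmQ. We give a short proof of that
bound. One residual inequality handles both the bias and the variance, and one
exponential moment handles all sampling error, with no estimate of how often each
aggregated state is visited. The published statement is false if read literally:
the error must be squared, the first stage held fixed, and the population model
weighted like the data. The original argument uses all three conventions, and we
give a counterexample to dropping each. With them, we obtain the published
constants under the published sample-size condition. We also improve the
dependence of the variance on the coverage constant from $1/C_{uni}$ to
$1/\sqrt{C_{uni}}$.
\end{abstract}

\section{Introduction}
Dynamic discrete choice models (DDMs) explain a sequence of choices through a
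reward function with unknown structural parameters. The nested fixed-point
estimator of \citet{rust1987} solves a dynamic program for every candidate
parameter, which is expensive when there are many states. The SAmQ method of
\citet{geng2023} therefore estimates the agent's Q-function, merges states with
similar Q-values, and fits the smaller model. Their main result, Theorem~2, bounds
the resulting parameter error by a bias term plus a variance term.

The original proof, the only one we know, combines four estimates.
(i)~An aggregation theorem of \citet{tsitsiklis1996} controls the bias of the
Q-function. (ii)~A covering lemma for Euclidean balls controls the size of the
clusters. (iii)~Hoeffding's inequality bounds the number of observations of each
aggregated state-action pair, and is applied again, conditionally on that bound, to
the empirical Bellman operator. (iv)~A third application controls the likelihood.
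The events are joined by several layers of union bounds.

This paper replaces (i), (iii) and (iv) by two short lemmas, and (ii) by a grid.
The first lemma bounds the error in log choice probabilities by a Bellman
residual. Evaluated at the true Q-function it gives the bias, and evaluated at the
aggregated Q-function it gives the variance. The second lemma clears the random
denominator in an empirical conditional mean. Both ``the mean is too large'' and
``there are no observations'' then become the single event that a sum of $N$
independent terms is nonnegative.

This approach has three benefits. First, it is self-contained: it needs one union
bound and nothing deeper than Hoeffding's lemma. Second, it is sharper, since the
variance scales as $(NC_{uni})^{-1/2}$ instead of $N^{-1/2}C_{uni}^{-1}$. Third, it
shows which statement is true. The printed theorem needs three corrections, which
we list in Section~\ref{sec:printed}. We prove the corrected theorem with the
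printed right-hand side.

Our argument builds on earlier ideas. Splitting the error at the population
maximizer, comparing with the true likelihood, and covering the range of the
Q-function all come from \citet{geng2023}. Contraction arguments for aggregation
are classical \citep{tsitsiklis1996}, and \citet{deaner2020} uses Bellman residuals
to bound errors in DDM likelihoods. Empirical aggregated models are analyzed in
terms of visit counts by \citet{jiang2015} and \citet[Appendix~F]{chen2019}. Our
tail bound is an instance of the exponential-moment method \citep{hoeffding1963}.
We claim no novelty for these tools.

\section{Background}
Section~\ref{sec:ddm} fixes the model, Section~\ref{sec:mle} the sampling scheme,
and Section~\ref{sec:sa} the aggregated estimator. All functions are measurable.
Numbered results of \citet{geng2023} refer to the arXiv version.

\subsection{Dynamic Discrete Choice Models (DDM)}
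\label{sec:ddm}
There is a state space $\mathcal S$, a set $\mathcal A$ of $n_a\ge2$ actions, a
transition kernel, a discount factor $\gamma\in[0,1)$, and a bounded reward
$r(s,a;\theta)$. The parameter ranges over a subset $\Theta$ of Euclidean space
that contains the true value $\theta^*$. For bounded
$f:\mathcal S\times\mathcal A\to\mathbb R$, put
\[
V_f(s):=\log\sum_{a\in\mathcal A}e^{f(s,a)},\qquad
\pi_f(s,a):=e^{f(s,a)-V_f(s)},\qquad
Y^\theta_f(s,a,s'):=r(s,a;\theta)+\gamma V_f(s').
\]
The Bellman operator $\mathcal T^\theta f(s,a)$ averages $Y_f^\theta(s,a,s')$ over
the next state $s'$. Its fixed point is $Q^\theta$. The agent chooses actions with
probabilities $\pi_{Q^*}$, where $Q^*:=Q^{\theta^*}$.

\subsection{Nested Fixed-Point Maximum Likelihood Estimation (NF-MLE)}
\label{sec:mle}
The data are independent copies $Z_1,\dots,Z_N$ of $Z=(S,A,S')$. Here $S\sim\mu$,
$A\sim\pi_{Q^*}(S,\cdot)$, and $S'$ is the next state. For a function $Y$ of $Z$,
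write $\hE[Y]$ for its sample mean and $\hE[Y\mid G]$ for its mean over the
observations that fall in a set $G$. NF-MLE maximizes $\hE[\log\pi_{Q^\theta}]$
over $\Theta$.

\subsection{State Aggregation}
\label{sec:sa}
An aggregation $\Pi$ maps $\mathcal S$ onto $n_s\ge2$ representative states. (For
$n_s=1$ the bound below is infinite.) Call each of the $n_sn_a$ level sets of
$(\Pi(s),a)$ a \emph{cell}, and let $G(s,a)$ be the cell of $(s,a)$. The population
and empirical aggregated operators are
\begin{equation}
\label{eq:ops}
\tT^\theta f(s,a):=\EE[Y_f^\theta\mid G(s,a)],\qquad
\hT^\theta f(s,a):=\hE[Y_f^\theta\mid G(s,a)].
\end{equation}
The second is defined once every cell has been visited. We let both act on all
bounded $f$, so that they can be applied directly to $Q^*$. Their fixed points
$\tQ^\theta$ and $\hQ^\theta$ are constant on cells, and hence are the Q-functions
of the aggregated models.

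The first stage of SAmQ produces an estimate $\hQ$ of $Q^*$ by inverse
reinforcement learning (IRL) and clusters its values to obtain $\Pi$. The second
stage maximizes
\[
\hL(\theta):=\hE[\log\pi_{\hQ^\theta}].
\]
We treat $\hQ$ and $\Pi$ as fixed. A first stage run on separate data is covered by
conditioning on it.

\section{Asymptotic Error and Cell Oscillation}
Let $\ttheta$ maximize $\ell(\theta):=\EE[\log\pi_{\tQ^\theta}]$ over $\Theta$. The
asymptotic error of $\Pi$ is $\norm{\ttheta-\theta^*}^2$. We control it through the
variation of $Q^*$ inside a cell.

\begin{definition}[Cell Oscillation]
$\omega:=\sup\{|Q^*(s,a)-Q^*(\bar s,a)|:\ \Pi(s)=\Pi(\bar s),\ a\in\mathcal A\}$.
\end{definition}

Write $d_f(\Pi):=\sup_{s,a}|f(s,a)-f(\Pi(s),a)|$, so that $d_{Q^*}(\Pi)$ is the
Q~error of \citet{geng2023}. By the triangle inequality, every $f$ satisfies
\begin{equation}
\label{eq:osc}
\omega\le 2d_f(\Pi)+2\norm{f-Q^*}_\infty .
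\end{equation}

\section{Theory}
We state the asymptotic bound and then the finite-sample bound. They are proved in
Supplements~\ref{app:one} and~\ref{app:two}.

\subsection{Asymptotic Analysis}
\begin{assumption}[Curvature]
\label{asm:curv}
There is $C_H>0$ with $\ell(\ttheta)-\ell(\theta)\ge C_H\norm{\theta-\ttheta}^2$
for all $\theta\in\Theta$.
\end{assumption}

This is the only consequence of strong concavity and regularity that the original
proof uses, and it makes sense for finite $\Theta$. To derive it, suppose that
$\ell+C_H\norm{\cdot}^2$ is concave on a convex set containing $\Theta$ and that
$\ttheta$ maximizes $\ell$ there. For $0<x<1$,
\[
\ell(\ttheta)\ge\ell((1-x)\ttheta+x\theta)\ge
(1-x)\ell(\ttheta)+x\ell(\theta)+C_Hx(1-x)\norm{\theta-\ttheta}^2 .
\]
Rearrange, divide by $x$, and let $x\to0$. \citet[Lemmas~3 and~6]{geng2023}
likewise take $\ttheta$ to be a stationary point lying in $\Theta$, and use the
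inequality with this same constant. If $C_H$ is meant as a bound on the Hessian, it
should be replaced by $C_H/2$ in both papers.

\begin{theorem}
\label{thm:asy}
Under Assumption~\ref{asm:curv},
\[
C_H\norm{\ttheta-\theta^*}^2\le\ell(\ttheta)-\ell(\theta^*)
\le\frac{2\omega}{1-\gamma}\le\frac{4\,d_{Q^*}(\Pi)}{1-\gamma}.
\]
\end{theorem}

The two ends of this chain give Theorem~1 of \citet{geng2023}.

\subsection{Non-Asymptotic Analysis}
The next assumptions correspond to Assumptions 3--7 of \citet{geng2023}.

\begin{assumption}[Optimization]
$\Theta$ is finite and $\htheta$ maximizes $\hL$ over $\Theta$.
\end{assumption}
\begin{assumption}[Clustering]
\label{asm:clu}
$d_{\hQ}(\Pi)\le d_{\hQ}(\Pi')+\epsilon_c$ for every aggregation $\Pi'$ with $n_s$
representatives.
\end{assumption}
\begin{assumption}[IRL]
\label{asm:irl}
$\norm{\hQ-Q^*}_\infty\le\epsilon_Q$.
\end{assumption}
\begin{assumption}[Coverage]
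Every cell has probability at least $C_{uni}$.
\end{assumption}
\begin{assumption}[Rewards]
\label{asm:rew}
$|r(s,a;\theta)|\le R_{\max}$ for all $s$, $a$ and $\theta\in\Theta$.
\end{assumption}

We abbreviate
\[
\epsilon_P:=2\epsilon_Q+\epsilon_c,\qquad
H:=\frac{R_{\max}+1}{1-\gamma},\qquad
\Lambda:=\log\frac{4n_sn_a|\Theta|}{\delta}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{asm:curv}--\ref{asm:rew} hold, let $\delta\in(0,1)$, and
suppose $NC_{uni}-\sqrt{N\Lambda/2}\ge1$. With probability at least $1-\delta$,
every cell is visited and
\begin{equation}
\label{eq:main}
\norm{\htheta-\theta^*}^2\le\Bias+\Var,
\end{equation}
where
\begin{align*}
\Bias&:=\frac{4}{C_H(1-\gamma)}\Big(\frac{4H}{n_s^{1/n_a}-1}+\epsilon_P\Big),\\
\Var&:=\frac{4H}{C_H}\sqrt{\frac{\log(4|\Theta|/\delta)}{2N}}
+\frac{4H}{C_H(1-\gamma)}\cdot
\frac{\sqrt{\log(8n_sn_a|\Theta|/\delta)/(2N)}}{C_{uni}-\sqrt{\Lambda/(2N)}}.
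\end{align*}
On the same event,
\begin{equation}
\label{eq:sharp}
\norm{\htheta-\ttheta}^2\le
\frac{10H}{C_H(1-\gamma)}\sqrt{\frac{\Lambda}{2(NC_{uni}-\Lambda)}}.
\end{equation}
\end{theorem}

The two conclusions play different roles.
\begin{itemize}
\item In \eqref{eq:main}, both terms and the condition on $N$ are exactly those of
\citet[Theorem~2]{geng2023}.
\item The bound \eqref{eq:sharp} is what our argument gives before it is weakened
to match them. For cells of equal probability it grows like $\sqrt{n_sn_a/N}$, up
to logarithms, whereas $\Var$ grows like $n_sn_a/\sqrt N$.
\end{itemize}

\subsection{Relation to the Printed Statement}
\label{sec:printed}
Theorem~\ref{thm:main} corrects the printed statement in three places.
Supplement~\ref{app:ex} shows that it becomes false if any one correction is
undone.
\begin{enumerate}
\item \emph{The error is squared.} The printed left side is $|\htheta-\theta^*|$,
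but the curvature argument behind it controls squared distances. With the squares
restored, the original decomposition gives
$\norm{\htheta-\theta^*}\le\sqrt{\Bias}+\sqrt{\Var}$. Our \eqref{eq:main} implies
this. It also implies the printed inequality whenever the right side is at
least~$1$.
\item \emph{The first stage is fixed.} The printed algorithm uses one sample for
both stages, and Assumption~\ref{asm:irl} is printed in expectation. However, their
Lemma~5 treats the aggregation as nonrandom, and their Lemma~6 uses the IRL bound
for the realized $\hQ$.
\item \emph{The population operator conditions on the action.} The printed $\tT$
weights the states of a cluster by $\mu(s)$. Their Lemma~5 treats $\hT$ as its
sample version, which requires the weights $\mu(s)\pi_{Q^*}(s,a)$ used in
\eqref{eq:ops}. Theorem~\ref{thm:asy} and its proof hold for either weighting.
\end{enumerate}

\section{Conclusion and Future Work}
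The corrected guarantee for SAmQ follows from a residual inequality, a grid and one
tail bound. Two questions remain. (i)~Which clustering rules allow both stages to
use the same sample? Supplement~\ref{app:ex} shows that small Q~error is not
enough. (ii)~\citet{schlag2026} obtain squared parameter error of order $1/N$ for
finite-horizon IRL with linear rewards. A similar rate may hold in
\eqref{eq:sharp} when rewards are linear.

\begin{thebibliography}{9}
\bibitem[Chen and Jiang(2019)]{chen2019}
J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement
learning. \emph{ICML}, 2019. arXiv:1905.00360.

\bibitem[Deaner(2020)]{deaner2020}
B.~Deaner. Approximation-robust inference in dynamic discrete choice.
arXiv:2010.11482, 2020.

\bibitem[Geng et~al.(2023)]{geng2023}
S.~Geng, H.~Nassif, and C.~A. Manzanares. A data-driven state aggregation approach
for dynamic discrete choice models. \emph{UAI}, PMLR 216:647--657, 2023.
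arXiv:2304.04916.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jiang et~al.(2015)]{jiang2015}
N.~Jiang, A.~Kulesza, and S.~Singh. Abstraction selection in model-based
reinforcement learning. \emph{ICML}, PMLR 37:179--188, 2015.

\bibitem[Rust(1987)]{rust1987}
J.~Rust. Optimal replacement of GMC bus engines: An empirical model of Harold
Zurcher. \emph{Econometrica}, 55:999--1033, 1987.

\bibitem[Schlaginhaufen and Kamgarpour(2026)]{schlag2026}
A.~Schlaginhaufen and M.~Kamgarpour. Fast rates for inverse reinforcement learning.
arXiv:2605.14599, 2026.

\bibitem[Tsitsiklis and Van~Roy(1996)]{tsitsiklis1996}
J.~N. Tsitsiklis and B.~Van~Roy. Feature-based methods for large scale dynamic
programming. \emph{Machine Learning}, 22:59--94, 1996.
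\end{thebibliography}

\newpage
\appendix
\section*{Supplements}

\section{Proof of Theorem~\ref{thm:asy}}
\label{app:one}
\begin{proof}
Since $\EE[Y^{\theta^*}_{Q^*}\mid S,A]=Q^*(S,A)$, the function $\tT^{\theta^*}Q^*$
is the average of $Q^*$ over each cell. Hence
$\norm{\tT^{\theta^*}Q^*-Q^*}_\infty\le\omega$. Relative entropy is nonnegative, so
$\ell(\ttheta)\le\EE[\log\pi_{Q^*}]$. Lemma~\ref{lem:res} below, with $f=Q^*$, gives
\[
\ell(\ttheta)-\ell(\theta^*)\le
\EE[\log\pi_{Q^*}-\log\pi_{\tQ^{\theta^*}}]\le\frac{2\omega}{1-\gamma}.
\]
The other two inequalities are Assumption~\ref{asm:curv} and \eqref{eq:osc}.
\end{proof}

\begin{lemma}
\label{lem:res}
Each $F\in\{\mathcal T^\theta,\tT^\theta,\hT^\theta\}$ is a $\gamma$-contraction in
the supremum norm. Its fixed point $Q$ satisfies, for every bounded $f$,
\[
\norm{\log\pi_Q-\log\pi_f}_\infty\le\frac{2}{1-\gamma}\norm{Ff-f}_\infty .
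\]
\end{lemma}
\begin{proof}
The map $f\mapsto V_f$ is monotone and commutes with adding constants, so it is
$1$-Lipschitz. Therefore $f\mapsto\log\pi_f$ is $2$-Lipschitz, and $F$, which
averages $r+\gamma V_f$, is a $\gamma$-contraction. Finally,
$\norm{Q-f}_\infty\le\norm{FQ-Ff}_\infty+\norm{Ff-f}_\infty
\le\gamma\norm{Q-f}_\infty+\norm{Ff-f}_\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:two}
\subsection{Technical Lemmas for Theorem~\ref{thm:main}}
We first record the ranges involved. Let $I$ be the closed interval with endpoints
$(\gamma\log n_a\pm R_{\max})/(1-\gamma)$. Its length satisfies $|I|\le2H$. If $f$
takes values in $I$, then $V_f$ takes values in $I+\log n_a$, and so $Y_f^\theta$
takes values in $I$. All three operators thus preserve $I$-valued functions, and
each fixed point $Q$ satisfies
\begin{equation}
\label{eq:range}
Q\in I,\qquad Y^\theta_Q\in I,\qquad
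0\le-\log\pi_Q\le|I|+\log n_a\le W:=\sqrt{2n_a}\,H .
\end{equation}
The last step uses $\max\{2,\log n_a\}\le\sqrt{2n_a}$.

\begin{lemma}
\label{lem:tail}
Let $\PP(Z\in G)\ge p>\Lambda/N$, and let $Y$ be a fixed function of $Z$ with values
in an interval of length $B>0$. Except with probability at most $2e^{-\Lambda}$, the
set $G$ is visited and
\[
\big|\hE[Y\mid G]-\EE[Y\mid G]\big|\le B\,t(p),\qquad
t(p):=\sqrt{\frac{\Lambda}{2(Np-\Lambda)}} .
\]
\end{lemma}
\begin{proof}
Normalize so that $B=1$ and $\EE[Y\mid G]=0$. Put $t=t(p)$ and
$X=\mathbf 1_G\,(Y-t)$. Hoeffding's lemma \citep{hoeffding1963} states that
$\EE e^{\lambda U}\le e^{\lambda^2/8}$ for any centered $U$ with values in an
interval of length one. With $\lambda=4t$ it gives
\[
\EE[e^{4tX}\mid G]\le e^{-2t^2}\le\frac1{1+2t^2}=1-\frac{\Lambda}{Np}.
\]
Since $X=0$ off $G$, we get $\EE e^{4tX}\le1-\Lambda/N$. By Markov's inequality,
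\[
\PP\Big(\sum_{i=1}^NX(Z_i)\ge0\Big)\le(1-\Lambda/N)^N\le e^{-\Lambda}.
\]
If the sum is negative, then $G$ is visited and $\hE[Y\mid G]<t$. Repeat the
argument for $-Y$.
\end{proof}

\begin{lemma}
\label{lem:grid}
With $k:=n_s^{1/n_a}$, we have $\omega\le4H/(k-1)+2\epsilon_P$.
\end{lemma}
\begin{proof}
If $k<2$, use $\omega\le|I|\le2H$. Let $k\ge2$. The vectors $\hQ(s,\cdot)$ lie in a
cube of side $2H+2\epsilon_Q$. Cut it into $\lfloor k\rfloor^{n_a}\le n_s$ equal
subcubes, and send the states in each occupied subcube to one of those states. If
there are fewer than $n_s$ representatives, let further states represent
themselves. The resulting aggregation $\Pi'$ has
\[
d_{\hQ}(\Pi')\le\frac{2H+2\epsilon_Q}{\lfloor k\rfloor}\le\frac{2H}{k-1}+\epsilon_Q .
\]
By \eqref{eq:osc} with $f=\hQ$ and Assumption~\ref{asm:clu},
$\omega\le2d_{\hQ}(\Pi')+2\epsilon_c+2\epsilon_Q$. This gives the claim.
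\end{proof}

\subsection{Proof}
Write $m=n_sn_a$, $C=C_{uni}$ and $u=\sqrt{\Lambda/(2N)}$. The cells are disjoint,
so $C\le1/m\le1/(2n_a)$. The condition on $N$ gives $u<C$, and hence
$\Lambda/N=2u^2\le u<C$. Put $t=t(C)$, and note that $t(1)\le\sqrt C\,t$. Define
the likelihood gaps
\[
b:=\ell(\ttheta)-\ell(\theta^*),\qquad v:=\ell(\ttheta)-\ell(\htheta).
\]

\paragraph{Sampling error.}
For each $\theta\in\Theta$, apply Lemma~\ref{lem:tail} to $Y^\theta_{\tQ^\theta}$ on
each cell with $p=C$, and to $\log\pi_{\tQ^\theta}$ on the whole space with $p=1$.
The total failure probability is at most $2(m+1)|\Theta|e^{-\Lambda}\le\delta$.
Suppose that no application fails. Then every cell is visited. By \eqref{eq:range}
and $\tT^\theta\tQ^\theta=\tQ^\theta$, every $\theta$ satisfies
\[
\norm{\hT^\theta\tQ^\theta-\tQ^\theta}_\infty\le2Ht,\qquad
\big|\hE[\log\pi_{\tQ^\theta}]-\ell(\theta)\big|\le W\sqrt C\,t\le Ht .
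\]
Lemma~\ref{lem:res}, with $F=\hT^\theta$ and $f=\tQ^\theta$, now gives
$|\hL(\theta)-\ell(\theta)|\le4Ht/(1-\gamma)+Ht$. Since
$\hL(\htheta)\ge\hL(\ttheta)$,
\begin{equation}
\label{eq:v}
v\le\frac{10Ht}{1-\gamma}.
\end{equation}
By Assumption~\ref{asm:curv}, this proves \eqref{eq:sharp}.

\paragraph{Matching the published constants.}
Theorem~\ref{thm:asy}, Lemma~\ref{lem:grid} and $k\le\sqrt{n_s}$ give
\[
b\le\frac4{1-\gamma}\Big(\frac{2H}{k-1}+\epsilon_P\Big)\le C_H\,\Bias-\beta,
\qquad \beta:=\frac{8H}{\sqrt{n_s}} .
\]
Let $w:=C_H\,\Var$. Then
\[
w\ge\frac{4H}{1-\gamma}\cdot\frac{u}{C-u},\qquad
t=\frac{u}{\sqrt{C-2u^2}}\le\frac{u}{\sqrt{C-u}}\le\frac1{\sqrt m}\cdot\frac{u}{C-u}.
\]
So \eqref{eq:v} gives $v\le5w/(2\sqrt m)$, and therefore
$9Wv\le\frac{45\sqrt2}{16}\beta w\le4\beta w$. Both $b$ and $v$ lie in $[0,W]$ by
\eqref{eq:range}. The triangle inequality and Assumption~\ref{asm:curv} yield
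\[
C_H\norm{\htheta-\theta^*}^2\le(\sqrt b+\sqrt v)^2\le b+3\sqrt{Wv}
\le b+2\sqrt{\beta w}\le b+\beta+w .
\]
The right side is at most $C_H(\Bias+\Var)$, which proves \eqref{eq:main}. \qed

\section{Counterexamples for Section~\ref{sec:printed}}
\label{app:ex}
The proofs above do not use this section.

Take $\gamma=0$, $\mathcal A=\{0,1\}$, $\theta^*=0$ and $n_s$ even. The state
$s=(j,z,x)$ is uniform on $\{1,\dots,n_s\}\times\{-1,1\}\times[0,1]$. Unless stated
otherwise, $\Theta=\{0,1\}$, $\delta=1/3$, $\hQ=Q^*$, and $\Pi$ clusters by $j$. Let
$\sigma(y)=1/(1+e^{-y})$.

An aggregated Q-function is now a cell average of the reward. The log likelihood of
a cluster depends only on its logit $y=Q(\cdot,1)-Q(\cdot,0)$ and has second
derivative $-\sigma'(y)$. In each example, and for every aggregation, the population
logits are bounded and affine in $\theta$, with slope bounded away from zero. Thus
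$\ell$ is strongly concave on the convex hull of $\Theta$, uniformly over
aggregations. For the aggregations used, its maximizer there lies in $\Theta$.

\paragraph{The square.}
Let $n_s=2$, $\Theta=\{0,\lambda\}$, $\alpha=N^{-1/2}$ and
$r=a\alpha\theta/\lambda$. We may take $\epsilon_P=0$, $R_{\max}=1$, $C_{uni}=1/4$
and $C_H=\alpha^2/(12\lambda^2)$. When all cells are visited,
\[
\hL(\lambda)-\hL(0)=\alpha\hE[A]-\log\frac{1+e^\alpha}2
\ge\alpha\Big(\hE[A]-\frac12-\frac\alpha8\Big).
\]
By the central limit theorem, the right side is positive with probability tending
to $\PP(\mathcal N(0,1)>1/4)>1/3$. Fix a large $N$ and let $\lambda\to0$. With
probability above $\delta$ the unsquared error equals $\lambda$, while the bound is
$O(\lambda^2)$.

\medskip
In the remaining examples $C_H$ is an absolute constant, and $R_{\max}$ does not
depend on $n_s$ or $N$. Letting $N\to\infty$ and then $n_s\to\infty$ sends the bound
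to $4\epsilon_P/C_H$. It therefore suffices to make $\epsilon_P$ arbitrarily small
while $\htheta=1$ with limiting probability above $\delta$.

\paragraph{A first stage that reuses the sample.}
Let $r=a\theta$ for even $j$ and $r=a\theta/10$ for odd $j$. Since $Q^*=0$, every
aggregation is optimal and $\epsilon_P=0$. For each even $j$, move all but one of
the sampled states with action $0$ from cluster $j$ to cluster $j-1$. This alters
$\Pi$ on a null set, so $\ell$ and $C_{uni}$ are unchanged. However, in probability,
\[
\hL(1)\to\tfrac14\log\sigma(1)+\tfrac14\log\sigma(\tfrac1{10})
+\tfrac12\log\sigma(-\tfrac1{10})>-0.62>-\log2=\hL(0).
\]

\paragraph{A first stage that is accurate only in expectation.}
Let $\tau=\tanh(1/2)$ and $r=a(z-\tau\theta)$. Independently of the sample, with
probability $q$ the first stage returns $\hQ=0$ and clusters by $j$. Otherwise it
returns $Q^*$ and clusters by $(\lceil j/2\rceil,z)$. Then $\epsilon_c=0$ and
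$\EE\norm{\hQ-Q^*}_\infty=q$. In the first case the two actions are equally likely
in each cluster and $\EE[z\mid A=1]=\tau$. The empirical logits tend to
$\tau(1-\theta)$, so $\htheta=1$ with conditional probability tending to one. Take
$\delta=q/2$ and $q$ small.

\paragraph{The weights.}
For small $\epsilon>0$, let $\tau=\tanh(\epsilon/2)$ and
\[
r=a(\theta+\epsilon z)-\frac{1+\epsilon\tau}{2\tau}\,\theta z .
\]
We may take $\epsilon_P=2\epsilon$. Under the printed weights, a cluster in which
$z$ has mean $\bar z$ has logit $\theta+\epsilon\bar z$. So the curvature assumption
holds, with $\ttheta=0$ for our $\Pi$. In the data, the two actions are equally
likely in each cluster, but $\EE[z\mid A=1]=\tau$ and $\EE[z\mid A=0]=-\tau$. The
empirical logits therefore tend to $\epsilon\tau(1-\theta)$, and $\htheta=1$ with
probability tending to one.

\end{document}
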